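# The Kullback–Leibler Convergence Order of Generative Diffusion Models via the Square Root of the Data Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which data distributions are sampled at a given order by the Euler–Maruyama scheme for the reverse diffusion, run without early stopping. For every density $\rho$ on $\mathbb R^n$, the Kullback–Leibler (KL) discretization error of all steps of size at most $h$ together is bounded by a dimensional constant times the KL divergence between $\rho$ and its Gaussian smoothing of variance $h$. We then prove converse theorems. On grids $t_k\asymp(k/N)^p$ and for $0<r<2$, the error is $\mathcal O(N^{-r})$ if and only if $\sqrt\rho$ lies in the Besov space $B^{r/p}_{2,\infty}$. The order $h^2$ holds, with a dimension-free constant, when $\sqrt\rho\in H^2$. On uniform grids this condition is also necessary if $n\le7$ or if the score has a finite fourth moment. Exact orders for Beta, uniform and Laplace targets follow.

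**Key words.** Diffusion models, Euler–Maruyama scheme, entropy production, Kullback–Leibler divergence, inverse theorems, Besov spaces.

**AMS subject classifications.** 60J60, 65C30, 41A27, 94A17.

## 1. Introduction

A score-based sampler retraces a noising process in finitely many steps. Each step ends by adding Gaussian noise, so the output is smooth at the scale of the last step. The target may instead have edges, corners or integrable spikes. Convergence theory usually avoids this conflict by assuming that the score is regular, or by stopping early and comparing the output with a smoothed target.

Wu and Zhang [18] study the KL divergence between forward and backward marginals through its rate of change, the entropy production rate, and obtain a discretization error of order $h^2$. They assume that the Fisher information is integrable in time. Their bound concerns the modified equation of the scheme, and its constant involves uniform bounds on derivatives of the reverse drift. They also test the targets Beta$(2,2)$ and Beta$(\frac12,\frac12)$, whose exact drifts have no such bounds, and fit the exponents $1.8$ and $1.86$. This suggests reversing the usual question: *if the sampler converges at a given order, what must the data look like?*

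We show that the order measures the smoothness of the square root of the density. For equal steps $h$ and $0<r<2$,
$$
D_{\rm KL}(\rho\,\|\,\text{output})=\mathcal O(h^r)\quad\Longleftrightarrow\quad\sqrt\rho\in B^r_{2,\infty}(\mathbb R^n).
$$
No positivity, moment or tail condition is imposed on $\rho$. The results fall into three groups.

**A bound for every density.** Apart from initialization and score error, the whole sampler loses at most a constant multiple of what one forward noising step loses (Theorem 4.3). The same error is also at most $224\,h^2\|\Delta\sqrt\rho\|_{L^2}^2$, in every dimension and for every time horizon.

**A characterization of every order below two.** On grids refined like $(k/N)^p$ at the data end, order $r<2$ is equivalent to smoothness $r/p$ of $\sqrt\rho$ (Theorem 5.2). With equal steps, the exact orders for Beta$(2,2)$, Beta$(\frac12,\frac12)$ and the Laplace law are $h$, $h^{1/4}$ and $h^{3/2}$.

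**The class of second-order targets.** For $n\le7$ and equal steps, the order $h^2$ holds exactly when $\sqrt\rho\in H^2$ (Theorem 5.4). For $n\ge8$ we prove necessity only when the score has a finite fourth moment.

### 1.1. Relation to existing work

Path-space arguments give KL errors of first order [2, 4]. Without early stopping, Conforti, Durmus and Gentiloni Silveri [5] obtain order $h$ under finite relative Fisher information; see also [13]. Jain and Zhang [9] and Jiao, Zhou and Li [10] obtain order $N^{-2}$, up to logarithms, under a moment assumption. Their error is measured against the smoothed target, and the lower bound in [10] is for Gaussian data. Kaneko and Nakano [12] give total variation upper bounds for a regularized Schrödinger–Föllmer sampler when the density vanishes at a boundary. Zhu [19] bounds the small-time KL error under a smoothness assumption, and [8] studies first-order expansions of the discretization error. We know of no earlier theorem that infers regularity of the data from the order of a diffusion sampler.

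Several tools are borrowed. The comparison of a sampler step with a probability-flow step followed by noise comes from [9, 10, 14], and [9] also uses the dissipation of moments of the score. The cost of a step against the exact time reversal is standard [2, 5, 17]. Lemma 3.1 is an inequality of Lions and Villani [15], and the completion of a square in Lemma 3.3 follows the method of [7, 11]. Our absorption arguments are modeled on those of Berens and Lorentz [3] and Ditzian and Ivanov [6] for linear approximation operators. The sampler depends nonlinearly on the data, and Theorem 3.2, Proposition 5.1 and Lemma 5.3 supply the estimates needed in that setting.

## 2. Background

Constants $C,c>0$ depend only on $n$ and, where they occur, on the parameters $p,\Lambda,r$. They never depend on the data. Constants written $C'$, and those in asymptotic statements, may depend on anything except the variable tending to its limit.

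### 2.1. Forward diffusion process

Let $\rho$ be any probability density on $\mathbb R^n$ and let $X_t=X_0+W_t$, where $X_0\sim\rho$ and $W$ is an independent Brownian motion. Then $X_t$ has density $\rho_t=\rho*\varphi_t$, where $\varphi_t$ is the density of $\mathcal N(0,tI)$. For $t>0$ set
$$
s_t=\nabla\log\rho_t,\quad K_t=\nabla^2\log\rho_t,\quad S_t=|s_t|^2,\quad L_t=\frac{\Delta\rho_t}{\rho_t},\quad Q_t=L_t-\frac{S_t}2=\frac{2\Delta\sqrt{\rho_t}}{\sqrt{\rho_t}}. \tag{2.1}
$$
Thus $L=\operatorname{tr}K+S$. The current velocity is $-s_t/2$, and $Q_t$ is a multiple of the Bohm potential. We write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(\rho_t)$, with the Frobenius norm on matrices. A field without a time subscript inside $\|\cdot\|_t$ is evaluated at time $t$.

Since $tI+t^2K_t=\operatorname{Cov}(X_0\mid X_t)$, and by comparison of Gaussian kernels,
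$$
K_t\ge-I/t,\qquad\rho_u\le(t/u)^{n/2}\rho_t\quad(0<u\le t). \tag{2.2}
$$

### 2.2. The discretized backward process

Take a grid $0=t_0<\dots<t_N=T$ with steps $h_k=t_{k+1}-t_k$. Given measurable score estimates $\hat s_k$, the Euler–Maruyama sampler is
$$
Y_k=Y_{k+1}+h_k\hat s_{k+1}(Y_{k+1})+\sqrt{h_k}\,\xi_k,\qquad k=N-1,\dots,0, \tag{2.3}
$$
with independent $\xi_k\sim\mathcal N(0,I)$. Let $q_k$ be the law of $Y_k$, so that $q_0$ is the output. We collect the score and initialization errors in
$$
\varepsilon_k^2=h_k\|\hat s_{k+1}-s\|_{t_{k+1}}^2,\qquad\varepsilon^2=\sum_k\varepsilon_k^2,\qquad\zeta^2=\varepsilon^2+D_{\rm KL}(\rho_T\|q_N), \tag{2.4}
$$
and assume $\zeta<\infty$.

**Definition 2.1.** A family of grids, one for each $N$, has *grading* $p\ge1$ if, for some fixed $\Lambda$,
$$
\Lambda^{-1}\le\frac{N^ph_k}{(k+1)^{p-1}}\le\Lambda\qquad(0\le k<N). \tag{2.5}
$$
In that case $t_k\asymp(k/N)^p$ and $h_k\le Ct_k/k$ for $k\ge1$.

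**Remark 2.2.** Consider the variance preserving process $d\tilde X_u=-\frac12\beta(u)\tilde X_u\,du+\sqrt{\beta(u)}\,dW_u$, with score $\tilde s$, and put $\alpha_u=\exp(-\frac12\int_0^u\beta)$. Then $\tilde X_u/\alpha_u$ has density $\rho_t$ with $t=\alpha_u^{-2}-1$. With $x_k=\alpha_{u_k}Y_k$ and $a_k=\alpha_{u_{k+1}}^2/\alpha_{u_k}^2$, the scheme (2.3) with the exact score becomes the DDPM update of [10],
$$
x_k=a_k^{-1/2}\Big(x_{k+1}+(1-a_k)\tilde s_{u_{k+1}}(x_{k+1})+\sqrt{1-a_k}\,\xi_k\Big).
$$
For $\beta(u)=\beta_0+\beta_1u$ with $\beta_0,\beta_1\ge0$, equal steps on a fixed $u$-interval have grading $1$ if $\beta_0>0$ and grading $2$ if $\beta_0=0<\beta_1$. The plain Euler–Maruyama scheme for the Ornstein–Uhlenbeck process is treated in Section 6.2.

### 2.3. Error measurement

The Hellinger distance $d_{\rm H}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ satisfies $d_{\rm H}^2\le D_{\rm KL}$, and both quantities contract under Markov kernels. Writing $\nu-\mu=(\sqrt\nu-\sqrt\mu)^2+2\sqrt\mu(\sqrt\nu-\sqrt\mu)$ gives
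$$
\int g\,d(\nu-\mu)\le(\sup g^+)\,d_{\rm H}(\mu,\nu)^2+2\|g\|_{L^2(\mu)}\,d_{\rm H}(\mu,\nu). \tag{2.6}
$$

**Definition 2.3.** With the unitary Fourier transform, the *modulus* of a density $\mu$ is
$$
\omega_\mu(t)=\Big(\int\min\{1,t^2|\xi|^4\}\,\big|\widehat{\sqrt\mu}(\xi)\big|^2\,d\xi\Big)^{1/2}.
$$
We write $\omega=\omega_\rho$ and $J=\|\Delta\sqrt\rho\|_{L^2}\in(0,\infty]$.

The function $\omega$ is nondecreasing and at most $1$. The ratio $\omega(t)/t$ is nonincreasing and tends to $J$ as $t\to0$. Moreover,
$$
|\omega(t)-\omega_\mu(t)|\le d_{\rm H}(\rho,\mu),\qquad\omega_\mu(t)\le t\,\|\Delta\sqrt\mu\|_{L^2}. \tag{2.7}
$$
Let $0<\theta<2$. The usual Fourier description of Besov spaces says that $\sqrt\rho\in B^\theta_{2,\infty}$ exactly when $\omega(t)^2=\mathcal O(t^\theta)$. By Fubini's theorem, $\int_0^\infty\omega(t)^2t^{-\theta-1}dt$ is a constant multiple of $\|\sqrt\rho\|_{\dot H^\theta}^2$.

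## 3. The square root of the density along the forward process

This section controls every derivative of the score by $\omega$, and then identifies $\omega(t)$ with the Hellinger distance traveled by the forward process.

### 3.1. A Bernstein inequality

Let $\mathcal P_w$ be the linear span, with constant coefficients, of the monomials
$$
\prod_j\frac{\partial^{\gamma_j}\rho_t}{\rho_t},\qquad|\gamma_j|\ge1,\quad\sum_j|\gamma_j|=w.
$$
We call $w$ the *weight*. Weights add under multiplication. A spatial derivative raises the weight by one and, by the heat equation, a time derivative raises it by two. The entries of $s$ have weight $1$, and those of $K,S,L,Q$ have weight $2$.

**Lemma 3.1** ([15]). *If $0\le a\in H^2(\mathbb R^n)$, then $\int_{\{a>0\}}|\nabla a|^4/a^2\le9\|\Delta a\|_{L^2}^2$.*

*Proof.* By mollification and Fatou's lemma, we may assume that all derivatives of $a$ lie in $L^2\cap L^\infty$. For $\eta>0$, the divergence of $|\nabla a|^2\nabla a/(a+\eta)$ integrates to zero. Since $\|\nabla^2a\|_{L^2}=\|\Delta a\|_{L^2}$,
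$$
\int\frac{|\nabla a|^4}{(a+\eta)^2}=\int\frac{|\nabla a|^2\Delta a+2\nabla a\cdot\nabla^2a\,\nabla a}{a+\eta}\le3\|\Delta a\|_{L^2}\Big(\int\frac{|\nabla a|^4}{(a+\eta)^2}\Big)^{1/2}.
$$
Now let $\eta\to0$. ∎

**Theorem 3.2** (Bernstein inequality). *For every $G\in\mathcal P_w$ with $w\ge2$ and every $t>0$,*
$$
\|G\|_t\le C\,t^{-w/2}\omega(t), \tag{3.1}
$$
*where $C$ also depends on $w$ and the coefficients of $G$. In addition, $d_{\rm H}(\rho,\rho_t)\le C\omega(t)$.*

*Proof.* Let $\psi=\sqrt\rho$ and $z\sim\mathcal N(0,I)$. For fixed $x$, expand $F(z)=\psi(x+\sqrt t\,z)$ as
$$
F=F_1+R,\qquad F_1=a+\ell\cdot z,\qquad a=\psi*\varphi_t(x)>0,\quad\ell=\sqrt t\,\nabla a.
$$
Here $F_1$ is the orthogonal projection of $F$ onto affine functions of $z$. Hence
$$
\rho_t(x)=\mathbb EF^2=a^2+|\ell|^2+\mathbb ER^2.
$$
For fixed $z$, the Fourier transform of $R$ in $x$ is $\hat\psi(\xi)$ multiplied by
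$$
e^{i\sqrt t\,\xi\cdot z}-e^{-t|\xi|^2/2}\big(1+i\sqrt t\,\xi\cdot z\big).
$$
This factor has absolute value at most $C(1+|z|)^2\min\{1,t|\xi|^2\}$. Lemma 3.1 also gives $\int|\ell|^4/a^2\le9t^2\|\Delta a\|_{L^2}^2\le9\omega(t)^2$. Define $\kappa(x)\ge0$ by
$$
\rho_t\kappa^2=|\ell|^4/a^2+\mathbb E\big[R^2(1+|z|)^{2w}\big].
$$
By Plancherel's theorem, $\|\kappa\|_t\le C\omega(t)$. It therefore suffices to prove $t^{w/2}|G|\le C\kappa$ for each monomial $G$.

In terms of the Hermite polynomials $\mathrm{He}_\gamma$,
$$
V_\gamma:=t^{|\gamma|/2}\,\partial^\gamma\rho_t/\rho_t=\mathbb E[F^2\,\mathrm{He}_\gamma(z)]/\rho_t.
$$
Let $|\gamma|\le w$. Since $F^2-F_1^2=R(F+F_1)$, the Cauchy–Schwarz inequality shows that replacing $F$ by $F_1$ in the numerator changes $V_\gamma$ by at most $C\kappa$. Next, $|\mathbb E[F_1^2\mathrm{He}_\gamma]|$ is at most $2a|\ell|$ if $|\gamma|=1$ and at most $C|\ell|^2$ if $|\gamma|\ge2$. We have $a^2\le\rho_t$ and $|\ell|^2\le\rho_t\kappa$. So, where $\kappa\le1$,
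$$
|V_\gamma|\le C\sqrt\kappa\quad(|\gamma|=1),\qquad|V_\gamma|\le C\kappa\quad(|\gamma|\ge2).
$$
A monomial of weight at least two contains two factors of the first kind or one of the second, so the required bound holds there.

Where $\kappa>1$, Hölder's inequality for the probability weight $F^2/\rho_t$ gives
$$
\prod_j|V_{\gamma_j}|^2\le C\,\mathbb E[F^2(1+|z|)^{2w}]/\rho_t\le C(1+\kappa^2)\le C\kappa^2.
$$
This proves (3.1).

Finally, $0\le\sqrt{\rho_t}-a\le|\ell|^2/(2a)+(\mathbb ER^2)^{1/2}$ and $\|a-\psi\|_{L^2}\le\omega(t)$. These give the Hellinger bound. ∎

In particular, $\rho_tG$ is integrable, locally uniformly in $t>0$, for $G$ of any weight. This justifies the differentiations and integrations by parts below.

### 3.2. Dissipation identities

**Lemma 3.3.** *For $t>0$,*
$$
\frac d{dt}\|s\|_t^2=-\|K\|_t^2,\qquad\frac d{dt}\|L\|_t^2=-\|\nabla L\|_t^2,\qquad\frac d{dt}\|S\|_t^2\le-6\|Ks\|_t^2, \tag{3.2}
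$$
$$
\int_t^\infty\|\nabla Q\|_u^2\,du\le\Big(\|L\|_t+\frac{\|S\|_t}{\sqrt6}\Big)^2,\qquad\|K\|_t^2=\langle L,Q\rangle_t. \tag{3.3}
$$
*Furthermore, $\|S\|_t\le C\|L\|_t$ in every dimension, and*
$$
\|S\|_t^2\le\tfrac{36}7\|L\|_t^2\qquad\text{if }n\le7. \tag{3.4}
$$

*Proof.* Both $g=s$ and $g=L$ are ratios of a solution of the heat equation to $\rho_t$. They therefore satisfy $\partial_tg=\frac12\Delta g+s\cdot\nabla g$. For a polynomial $\Phi$, integration by parts gives
$$
\frac d{dt}\int\Phi(g)\rho_t=-\frac12\sum_i\int\partial_ig\cdot\nabla^2\Phi(g)\,\partial_ig\;\rho_t.
$$
The choice $\Phi=|g|^2$ gives the two equalities in (3.2). For $\Phi=|s|^4$ the right side is $-\int(2S|K|^2+4|Ks|^2)\rho_t$, which gives the inequality. Since $\nabla Q=\nabla L-Ks$, the first part of (3.3) follows by the triangle inequality.

Direct differentiation shows $\nabla\cdot(\rho_tK)=\rho_t\nabla Q$. Consequently,
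$$
\|K\|_t^2=-\langle s,\nabla Q\rangle_t=\langle L,Q\rangle_t,\qquad\langle L,S\rangle_t=-\langle s,\nabla S\rangle_t=-2\langle s,Ks\rangle_t.
$$

Put $m=\max\{n,7\}$, and pad $s$ and $K$ with zeros to dimension $m$. The matrix
$$
A=K+\frac{S\,I_m-s\otimes s}{m-1}
$$
has trace $L$, so $|A|^2\ge L^2/m$. By the two preceding identities,
$$
\|A\|_t^2=\|L\|_t^2-\tfrac12\langle L,S\rangle_t+\frac{3\langle L,S\rangle_t-\|S\|_t^2}{m-1}.
$$
Rearranging yields
$$
\|S\|_t^2\le\frac{(m-1)^2}m\|L\|_t^2+\frac{7-m}2\langle L,S\rangle_t.
$$
For $m=7$ this is (3.4). For larger $m$, Young's inequality gives $\|S\|_t\le C\|L\|_t$. ∎

**Proposition 3.4.** *For every $t>0$,*
$$
c\,\omega(t)\le d_{\rm H}(\rho,\rho_t)\le\frac14\int_0^t\|L\|_u\,du. \tag{3.5}
$$

*Proof.* The second inequality follows from $\partial_u\sqrt{\rho_u}=\frac14L_u\sqrt{\rho_u}$.

For the first, put $d=d_{\rm H}(\rho,\rho_t)$ and $u=mt$ for an integer $m\ge1$. By contraction, $d_{\rm H}(\rho_u,\rho_{u+t})\le d$ and $d_{\rm H}(\rho,\rho_u)\le md$. The function $(\partial_u^2\sqrt{\rho_u})/\sqrt{\rho_u}$ has weight $4$, so Taylor's formula on $[u,u+t]$ and (3.1) give
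$$
\tfrac t4\|L\|_u\le d+Cm^{-2}\omega(u).
$$
By Lemma 3.3, $\|\Delta\sqrt{\rho_u}\|_{L^2}=\frac12\|Q\|_u\le C\|L\|_u$. Hence (2.7) yields
$$
\omega(u)\le md+Cu\|L\|_u\le Cmd+Cm^{-1}\omega(u).
$$
Fix $m$ large enough to absorb the last term, and use $\omega(t)\le\omega(u)$. ∎

## 4. Error analysis of the numerical scheme

### 4.1. Entropy production in one step

Let $\hat\Pi_k$ be the transition kernel of (2.3), and let $\Pi_k$ be any kernel that carries $\rho_{t_{k+1}}$ to $\rho_{t_k}$. Define its *cost* by
$$
c_k=\int D_{\rm KL}\big(\Pi_k(y,\cdot)\,\|\,\hat\Pi_k(y,\cdot)\big)\,\rho_{t_{k+1}}(y)\,dy.
$$
The chain rule and data processing give
$$
D_{\rm KL}(\rho_{t_j}\|q_j)\le D_{\rm KL}(\rho_T\|q_N)+\sum_{k\ge j}c_k. \tag{4.1}
$$
The right side is the KL divergence between the laws of the two chains, run down to index $j$. We use two choices of $\Pi_k$.

The *reversal kernel* is the conditional law of $X_{t_k}$ given $X_{t_{k+1}}$.

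The *flow kernel* is defined when $h_k<t_k$. It follows $\dot Z_t=-\frac12s_t(Z_t)$ backward from time $t_{k+1}$ to time $t_k-h_k$, and then adds $\mathcal N(0,h_kI)$. To see that it is admissible, recall [1, Proposition 8.1.8]. If a narrowly continuous curve of probability measures solves a continuity equation whose velocity is locally Lipschitz and integrable against the curve, then the flow exists from almost every point and transports the curve. These hypotheses hold on compact subintervals of $(0,\infty)$, so $Z_t\sim\rho_t$.

**Lemma 4.1.** *The reversal and flow kernels satisfy, respectively,*
$$
c_k\le\frac12\int_{t_k}^{t_{k+1}}(t-t_k)\|K\|_t^2\,dt+\frac{\varepsilon_k^2}2,\qquad c_k\le\frac{h_k^2}6\int_{t_k-h_k}^{t_{k+1}}\|\nabla Q\|_t^2\,dt+\varepsilon_k^2. \tag{4.2}
$$

*Proof.* We have $(\partial_t+\frac12\Delta)\log\rho_t=Q_t$ and $\int Q_t\rho_t=-\frac12\|s\|_t^2$. For $0<a<b$, Itô's formula and (3.2) give
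$$
\mathbb E\log\frac{\rho_a(X_a)}{\rho_b(X_b)}=\frac12\int_a^b\|s\|_t^2\,dt=\frac{b-a}2\|s\|_b^2+\frac12\int_a^b(t-a)\|K\|_t^2\,dt. \tag{4.3}
$$
For a step from $b$ to $a$ with score estimate $\hat s$, the log likelihood ratio of the reversal kernel to the sampler kernel is
$$
\log\frac{\rho_a(X_a)}{\rho_b(X_b)}+\hat s(X_b)\cdot(X_b-X_a)+\frac{b-a}2|\hat s(X_b)|^2.
$$
Take expectations and use $\mathbb E[X_b-X_a\mid X_b]=-(b-a)s_b(X_b)$. This gives the first bound, with equality, when $t_k>0$. For $t_k=0$, let $a\downarrow0$ and use the joint lower semicontinuity of KL under weak convergence.

For the flow kernel, put $b=t_{k+1}$ and $a=b-2h_k$. Since $\partial_ts=\frac12\nabla L$, the acceleration of a flow line is $\ddot Z_t=-\frac14\nabla Q_t(Z_t)$. Taylor's formula gives
$$
Z_b+h_ks_b(Z_b)=Z_a+\delta_k,\qquad\delta_k=\frac14\int_a^b(t-a)\nabla Q_t(Z_t)\,dt. \tag{4.4}
$$
Both kernels are Gaussian with covariance $h_kI$, so $c_k\le\mathbb E|\delta_k|^2/h_k+\varepsilon_k^2$. By the Cauchy–Schwarz inequality, $\mathbb E|\delta_k|^2\le\frac16h_k^3\int_a^b\|\nabla Q\|_t^2dt$. ∎

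The next lemma compares the cost of the last backward step with that of the first forward step.

**Lemma 4.2.** *For every $h>0$,*
$$
\frac12\int_0^ht\,\|K\|_t^2\,dt\le D_{\rm KL}(\rho\|\rho_h)+C\omega(h)^2.
$$

*Proof.* Take $0<a\le h$, $b=a+h$ and $g=-\operatorname{tr}K_b$, so that $\int g\rho_b=\|s\|_b^2$. Apply Itô's formula on $[a,b]$ to the fixed function $\log\rho_b$; the required integrability follows from (2.2). Combining the result with (4.3) gives
$$
\frac12\int_a^b(t-a)\|K\|_t^2\,dt=D_{\rm KL}(\rho_a\|\rho_b)+\frac12\int_a^b\!\int g\,(\rho_u-\rho_b)\,dx\,du.
$$
By contraction, the first term is at most $D_{\rm KL}(\rho\|\rho_h)$, and $d_{\rm H}(\rho_u,\rho_b)\le d_{\rm H}(\rho,\rho_{b-u})\le C\omega(h)$. Also $g\le n/h$ by (2.2), and $\|g\|_b\le C\omega(h)/h$ by (3.1). Thus (2.6) bounds the inner integral by $C\omega(h)^2/h$. Let $a\downarrow0$ and apply Fatou's lemma. ∎

### 4.2. Total error of the sampler

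**Theorem 4.3** (Total error). *For every density $\rho$ and every grid with steps at most $h$,*
$$
D_{\rm KL}(\rho\|q_0)\le\zeta^2+C\min\Big\{D_{\rm KL}(\rho\|\rho_h),\ \int_0^h\omega(t)^2\,\frac{dt}t\Big\} \tag{4.5}
$$
*and*
$$
D_{\rm KL}(\rho\|q_0)\le\zeta^2+224\,h^2\,\|\Delta\sqrt\rho\|_{L^2}^2. \tag{4.6}
$$

*Proof.* Use the reversal kernel when $t_k<2h$ and the flow kernel otherwise. If $t\in[t_k-h_k,t_{k+1}]$, then $[t_k,t_{k+1}]\subset[t-h,t+2h]$. The sum of $h_k^2$ over all such $k$ is therefore at most $3h^2$. From (4.1) and (4.2),
$$
D_{\rm KL}(\rho\|q_0)\le\zeta^2+\frac12\int_0^{3h}\min\{t,h\}\|K\|_t^2\,dt+\frac{h^2}2\int_h^\infty\|\nabla Q\|_t^2\,dt. \tag{4.7}
$$
By (3.1) and (3.3), the last term and the contribution of $[h,3h]$ to the middle term are at most $C\omega(h)^2$. The contribution of $[0,h]$ is bounded by Lemma 4.2. By (3.1), it is also at most $C\int_0^h\omega(t)^2dt/t$. Finally, Proposition 3.4 and the monotonicity of $\omega(t)/t$ give
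$$
\omega(h)^2\le CD_{\rm KL}(\rho\|\rho_h),\qquad\omega(h)^2\le2\int_0^h\omega(t)^2\,\frac{dt}t. \tag{4.8}
$$
This proves (4.5).

Suppose now that $\psi=\sqrt\rho\in H^2$. On $\{\psi>0\}$ put $s_0=2\nabla\psi/\psi$ and $L_0=2\Delta\psi/\psi+|s_0|^2/2$. Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, we have $\nabla\rho=s_0\rho$ and $\Delta\rho=L_0\rho$. Hence $s_t(X_t)$ and $L_t(X_t)$ are the conditional expectations of $s_0(X_0)$ and $L_0(X_0)$ given $X_t$. Jensen's inequality, Lemma 3.1 and (3.3) give
$$
\|S\|_t\le12J,\qquad\|L\|_t\le8J,\qquad\|K\|_t^2\le112J^2. \tag{4.9}
$$
The last two terms of (4.7) are then at most $140h^2J^2$ and $\frac12(8+12/\sqrt6)^2h^2J^2\le84h^2J^2$. ∎

**Proposition 4.4** (Graded grids). *Let the grids have grading $p$, and put $\Sigma_N=\sum_{k=1}^Nk^{-3}\omega(t_k)^2$. Then*
$$
D_{\rm KL}(\rho_{t_1}\|q_1)\le\zeta^2+C\Sigma_N,\qquad D_{\rm KL}(\rho\|q_0)\le\zeta^2+C\Sigma_N+C\int_0^{t_1}\omega(t)^2\,\frac{dt}t. \tag{4.10}
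$$
*Moreover, $D_{\rm KL}(\rho\|q_0)\le\zeta^2+CN^{-2}\|\sqrt\rho\|_{\dot H^{2/p}}^2$.*

*Proof.* Choose $k_0\ge1$, depending only on $p$ and $\Lambda$, such that $h_k\le t_k/2$ for $k\ge k_0$. For these $k$, (3.1) bounds the cost of the flow kernel by
$$
\varepsilon_k^2+C(h_k/t_k)^3\omega(t_k)^2\le\varepsilon_k^2+Ck^{-3}\omega(t_k)^2.
$$
For $1\le k<k_0$, the reversal kernel costs at most $\varepsilon_k^2+C\omega(t_k)^2$. For $k=0$ it costs at most $\varepsilon_0^2+C\int_0^{t_1}\omega(t)^2dt/t$. Summing proves (4.10).

If $p>1$, comparison of the sum with an integral bounds the last two terms in (4.10) by $CN^{-2}\int_0^\infty\omega(t)^2t^{-2/p-1}dt$. If $p=1$, use (4.6). ∎

## 5. From the order of convergence to the regularity of the data

### 5.1. Orders below two

We first show that the output is smooth at the scale of the last step, to an extent controlled by the modulus of the data. If the output is also close to the data, this improves that modulus at smaller scales.

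**Proposition 5.1.** *For every grid, with $\tau=t_1$, and every $t>0$,*
$$
\omega(t)\le d_{\rm H}(\rho,q_0)+C\,\frac t\tau\,\mathcal E,\qquad\mathcal E=\omega(\tau)+d_{\rm H}(\rho_\tau,q_1)+\varepsilon. \tag{5.1}
$$

*Proof.* Let $\nu$ be the density of $Y_1+\tau\hat s_1(Y_1)+\sqrt{\tau/2}\,\xi_0$, so that $q_0=\nu*\varphi_{\tau/2}$. We claim that
$$
d_{\rm H}(\nu,\rho)\le C\mathcal E. \tag{5.2}
$$
Given the claim, (2.7) yields $\omega_\nu(\tau/2)\le C\mathcal E$. Theorem 3.2, applied to $\nu$ with $G=Q$, then gives $\|\Delta\sqrt{q_0}\|_{L^2}\le C\mathcal E/\tau$. A second use of (2.7) proves (5.1).

To prove (5.2), consider the maps $\Phi_u=\mathrm{id}+u\,s_{2\tau}$ for $0\le u\le\tau$. By (2.2), their Jacobians satisfy $A_u=I+uK_{2\tau}\ge I/2$. Each $\Phi_u$ is thus the gradient of a strongly convex function and a diffeomorphism of $\mathbb R^n$. Let $\mu_u$ be the image of $\rho_{2\tau}$ under $\Phi_u$. Differentiate the identity $\log\mu_u\circ\Phi_u=\log\rho_{2\tau}-\log\det A_u$ in $u$ and in $x$. With $s$ and $K$ evaluated at time $2\tau$, this gives
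$$
(\partial_u\log\mu_u)\circ\Phi_u=-\operatorname{tr}(A_u^{-1}K)-s\cdot A_u^{-1}\big(s-\nabla\log\det A_u\big).
$$
The right side is bounded in absolute value by $C(|K|+|s|^2+\tau|s||\nabla K|)$. By (3.1), its norm in $L^2(\rho_{2\tau})$ is at most $C\omega(\tau)/\tau$. Therefore
$$
d_{\rm H}(\mu_\tau,\rho_{2\tau})\le\frac12\int_0^\tau\|\partial_u\log\mu_u\|_{L^2(\mu_u)}\,du\le C\omega(\tau). \tag{5.3}
$$
Also, by (2.2) and (3.1),
$$
\|s_\tau-s_{2\tau}\|_\tau\le C\int_\tau^{2\tau}\|\partial_us\|_u\,du\le C\tau^{-1/2}\omega(\tau). \tag{5.4}
$$

We now make four successive replacements in the definition of $\nu$ and bound the Hellinger distance moved by each.

1. Replacing $Y_1$ by $X_\tau$ moves at most $d_{\rm H}(q_1,\rho_\tau)$.
2. Replacing $\hat s_1$ by $s_{2\tau}$ moves at most $\sqrt\tau\,\|\hat s_1-s_{2\tau}\|_\tau\le\varepsilon+C\omega(\tau)$, by the KL formula for Gaussians and (5.4).
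3. Replacing $X_\tau$ by $X_{2\tau}$ moves at most $d_{\rm H}(\rho_\tau,\rho_{2\tau})\le C\omega(\tau)$.
4. Replacing $\Phi_\tau$ by the identity moves at most $C\omega(\tau)$, by (5.3).

The resulting density is $\rho_{5\tau/2}$, which is within $C\omega(\tau)$ of $\rho$. This proves (5.2). ∎

**Theorem 5.2** (Characterization of the order). *Let $\rho$ be any density on $\mathbb R^n$, let the grids have grading $p\ge1$, and let $0<r<2$. Assume $\zeta^2=\mathcal O(N^{-r})$. The following are equivalent:*

- *(a) $D_{\rm KL}(\rho\|q_0)=\mathcal O(N^{-r})$;*
- *(b) $d_{\rm H}(\rho,q_0)^2=\mathcal O(N^{-r})$;*
- *(c) $\sqrt\rho\in B^{r/p}_{2,\infty}(\mathbb R^n)$.*

*If moreover $\omega(t)^2\asymp t^{r/p}$ as $t\to0$, then*
$$
D_{\rm KL}(\rho\|q_0)\asymp d_{\rm H}(\rho,q_0)^2\asymp N^{-r}\qquad(N\to\infty).
$$

*Proof.* Put $\theta=r/p$ and $m(t)=\sup_{u\ge t}u^{-\theta/2}\omega(u)$. This function is finite and nonincreasing, and (c) says that it is bounded. Since $t_k\le Ck^pt_1$ and $\sum_kk^{r-3}<\infty$,
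$$
\Sigma_N\le C\,m(t_1)^2\,t_1^\theta,\qquad t_1^\theta\asymp N^{-r}.
$$
Thus (c) implies (a) by (4.10). That (a) implies (b) follows from $d_{\rm H}^2\le D_{\rm KL}$.

Combining (5.1) with the first bound in (4.10) gives, for every $u>0$ and every $N$,
$$
\omega(u)\le d_{\rm H}(\rho,q_0)+C\,\frac u{t_1}\Big(m(t_1)\,t_1^{\theta/2}+\zeta\Big). \tag{5.5}
$$
Assume (b), and fix $A\ge1$. For each sufficiently small $u$ there is an $N$ with $Au\le t_1\le CAu$. For this $N$, (5.5) gives
$$
u^{-\theta/2}\omega(u)\le C'A^{\theta/2}+CA^{\theta/2-1}m(u).
$$
Since $\theta<2$, we can choose $A$ so that the last coefficient is at most $\frac12$. Taking the supremum over $u\ge t$, and using $\omega\le1$ when $u$ is not small, we get $m(t)\le C'+\frac12m(t)$. Hence (c) holds.

For the last assertion, take $u=t_1/A$ in (5.5). There are constants $c',C'>0$, independent of $A$, such that for large $N$,
$$
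d_{\rm H}(\rho,q_0)\ge\big(c'A^{-\theta/2}-C'A^{-1}\big)\,t_1^{\theta/2}.
$$
The bracket is positive when $A$ is large. ∎

The lower bound allows any score error with $\varepsilon^2=\mathcal O(N^{-r})$. For a Gaussian target, Experiment 5 of [18] finds that a score error comparable to the discretization error can cancel most of it. For the targets in the last assertion, no perturbation of that size improves the order.

### 5.2. Order two

The absorption argument fails at $r=2$, so here we must identify the leading error and show that it does not cancel. Throughout this subsection $T$ is fixed, $h=T/N$, $t_k=kh$ and $\zeta=0$.

By (4.4), the sampler has an effective drift error $\frac h2\nabla Q$. We test its effect against $L$, which is a martingale along the reverse process. The next lemma does this without assuming that $L_0$ exists.

**Lemma 5.3.** *Let $M\ge2$ be an integer with $M^3h\le T$. Put*
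$$
\tau=Mh,\qquad\sigma=M^3h,\qquad B^2=\frac2{h^2}\int_0^h\omega(t)^2\,\frac{dt}t,\qquad v^2=\|L\|_\tau^2-\|L\|_\sigma^2.
$$
*If $B<\infty$, then, with $C$ independent of $M$,*
$$
\int_\tau^T\langle\nabla L,\nabla Q\rangle_t\,dt\le CB\Big(\frac{d_{\rm H}(\rho,q_0)}h+v+\frac B{\sqrt M}\Big). \tag{5.6}
$$

*Proof.* In this proof, $\mathcal O(x)$ denotes a number or random variable of $L^2$ norm at most $Cx$. By (4.8), $\omega(t)\le Bt$ for $t\ge h$. Hence
$$
\|G\|_t\le CB\,t^{1-w/2}\qquad(G\in\mathcal P_w,\ w\ge2,\ t\ge h). \tag{5.7}
$$

*Step 1: expansion along the flow chain.* Start from $\bar X_N\sim\rho_T$ and use the flow kernels down to index $M$. In step $k$, put $a=t_{k-1}$, and let $Z_t^k$, $a\le t\le a+2h$, be the flow line ending at $\bar X_{k+1}$. Put $U_t^k=Z_a^k+W_t^k$ for $a\le t\le a+h$, where $W^k$ is a fresh Brownian motion vanishing at time $a$. Then $\bar X_k=U_{a+h}^k$, and both $Z_t^k$ and $U_t^k$ have density $\rho_t$.

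For $G\in\mathcal P_w$ with $w\ge2$, the chain rule, Itô's formula and (5.7) show that
$$
G_t(Z_t^k)\ \text{ and }\ G_t(U_t^k)\quad\text{both equal}\quad G_a(Z_a^k)+\mathcal O\big(B\sqrt h\,a^{(1-w)/2}\big). \tag{5.8}
$$
Define
$$
\mathcal I(G)=\sum_{k=M}^{N-1}\int_{t_{k-1}}^{t_k}\nabla G_t(U_t^k)\cdot dW_t^k.
$$
The summands are martingale differences when the steps are ordered by decreasing $k$. The Itô isometry and Lemma 3.3 show that $\mathcal I(L)$ and $\mathcal I(Q)$ are $\mathcal O(B)$. They also give
$$
\mathbb E[\mathcal I(L)\mathcal I(Q)]=\int_{\tau-h}^{T-h}\langle\nabla L,\nabla Q\rangle_t\,dt=\int_\tau^T\langle\nabla L,\nabla Q\rangle_t\,dt+\mathcal O(B^2/M),
$$
where the last step uses $|\langle\nabla L,\nabla Q\rangle_t|\le CB^2/t$.

Let $\Gamma=\Delta L+s\cdot\nabla L\in\mathcal P_4$. The equation $\partial_tL=\frac12\Delta L+s\cdot\nabla L$ implies
$$
L_{t_k}(\bar X_k)-L_{t_{k+1}}(\bar X_{k+1})=\int_a^{a+h}\!\nabla L_t(U_t^k)\cdot dW_t^k+\int_a^{a+h}\!\Gamma_t(U_t^k)\,dt-\frac12\int_a^{a+2h}\!\Gamma_t(Z_t^k)\,dt.
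$$
By (5.8), the last two terms cancel up to $\mathcal O(Bk^{-3/2})$. Summing over $k$,
$$
L_\tau(\bar X_M)=L_T(\bar X_N)+\mathcal I(L)+\mathcal O(B/\sqrt M).
$$

Next put $\mathcal M=h^{-1}\sum_{k\ge M}\delta_k\cdot W_{t_k}^k$, with $\delta_k$ from (4.4). For each $t\in[a,a+h]$, (5.8) gives
$$
\delta_k/h=\tfrac h2\nabla Q_t(U_t^k)+\mathcal O(Bh^{3/2}/a).
$$
The Itô isometry then yields $\mathcal M=\frac h2\mathcal I(Q)+\mathcal O(hB/\sqrt M)$. In particular, $\mathcal M=\mathcal O(hB)$. Since $\mathcal M$ is orthogonal to functions of $\bar X_N$,
$$
\mathbb E[L_\tau(\bar X_M)\mathcal M]=\frac h2\int_\tau^T\langle\nabla L,\nabla Q\rangle_t\,dt+\mathcal O(hB^2/\sqrt M). \tag{5.9}
$$

*Step 2: a bounded test function.* Let $f$ be $L_\sigma$ truncated at $\pm R$, where $R=1/(hM^{3/2})$. By (5.7),
$$
\|f-L\|_\sigma\le\|L^2\|_\sigma/R\le CBM^{-3/2}.
$$
For $0\le t<\sigma$ set $f_t=f*\varphi_{\sigma-t}$, so that $f_t(X_t)=\mathbb E[f(X_\sigma)\mid X_t]$. Then $|f_t|\le R$ and $\|f_t\|_t\le CB$.

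Because $L_\sigma(X_\sigma)=\mathbb E[L_\tau(X_\tau)\mid X_\sigma]$, the difference $L_\tau(X_\tau)-L_\sigma(X_\sigma)$ has $L^2$ norm $v$. Conditioning on $X_\tau$ gives
$$
\|f_\tau-L\|_\tau\le v+CBM^{-3/2}. \tag{5.10}
$$
The process $\nabla f_t(X_t)$ is a martingale, so $\|\nabla f_t\|_t$ is nondecreasing. Consequently,
$$
\mathbb E|f_\tau(X_\tau)-f_0(X_0)|^2=\int_0^\tau\|\nabla f_t\|_t^2\,dt\le\frac\tau\sigma\|f\|_\sigma^2\le\frac{CB^2}{M^2}. \tag{5.11}
$$

*Step 3: the bias at time $\tau$.* By (4.4), the law of $(Y_N,\dots,Y_M)$ has density $e^{\mathcal M-\mathcal V}$ with respect to that of $(\bar X_N,\dots,\bar X_M)$, where $\mathcal V=\sum_{k\ge M}|\delta_k|^2/(2h)$. We have
$$
D_{\rm KL}(\rho_\tau\|q_M)\le\mathbb E\mathcal V=\tfrac12\mathbb E\mathcal M^2\le Ch^2B^2.
$$
The variable $e^{\mathcal M-\mathcal V}-1-\mathcal M+\mathcal V$ is nonnegative and has mean $\mathbb E\mathcal V$. Hence $\mathbb E|e^{\mathcal M-\mathcal V}-1-\mathcal M|\le2\mathbb E\mathcal V$. Using $|f_\tau|\le R$ and (5.10), we obtain
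$$
\int f_\tau\,d(q_M-\rho_\tau)=\mathbb E[L_\tau(\bar X_M)\mathcal M]+\mathcal O\big(hBv+hB^2M^{-3/2}\big). \tag{5.12}
$$

*Step 4: the last $M$ steps.* Let $\mathbb P$ and $\mathbb Q$ be the laws of $(X_0,X_\tau)$ and $(Y_0,Y_M)$. The chain rule with reversal kernels, together with (3.1), gives
$$
d_{\rm H}(\mathbb P,\mathbb Q)^2\le D_{\rm KL}(\rho_\tau\|q_M)+\frac12\int_0^\tau\min\{t,h\}\|K\|_t^2\,dt\le CMh^2B^2.
$$
Apply (2.6) to $g(x,y)=f_\tau(y)-f_0(x)$ and use (5.11). This yields
$$
\int f_\tau\,d(q_M-\rho_\tau)\le\int f_0\,d(q_0-\rho)+ChB^2/\sqrt M.
$$
Since $d_{\rm H}(\rho,q_0)\le d_{\rm H}(\mathbb P,\mathbb Q)$, another application of (2.6) gives
$$
\int f_0\,d(q_0-\rho)\le CB\,d_{\rm H}(\rho,q_0)+ChB^2/\sqrt M.
$$
Combining these two inequalities with (5.9) and (5.12) proves (5.6). ∎

**Theorem 5.4** (Second-order targets). *Consider uniform grids on a fixed interval $[0,T]$, with $\zeta=0$. Suppose that $n\le7$, or that $\nabla\rho=s_0\rho$ in distributions for some $s_0\in L^4(\rho)$. Then*
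$$
D_{\rm KL}(\rho\|q_0)=\mathcal O(h^2)\iff d_{\rm H}(\rho,q_0)^2=\mathcal O(h^2)\iff\sqrt\rho\in H^2(\mathbb R^n).
$$
*If $n\le7$, $J=\|\Delta\sqrt\rho\|_{L^2}<\infty$ and $T\ge C/J$, then for all small $h$,*
$$
c\,J^2h^2\le D_{\rm KL}(\rho\|q_0)\le224\,J^2h^2. \tag{5.13}
$$

*Proof.* In view of (4.6), the equivalence will follow once we show that $d_{\rm H}(\rho,q_0)=\mathcal O(h)$ implies $J<\infty$.

Put $\lambda(t)=\|L\|_t$, a continuous nonincreasing function. From $\nabla Q=\nabla L-Ks$ and (3.2),
$$
\int_\tau^T\langle\nabla L,\nabla Q\rangle_t\,dt\ge\lambda(\tau)^2-\lambda(T)^2-\frac{\lambda(\tau)\|S\|_\tau}{\sqrt6}. \tag{5.14}
$$
Let $c_0=1-\sqrt{6/7}>0$. If $n\le7$, then by (3.4) the right side is at least $c_0\lambda(\tau)^2-\lambda(T)^2$. If $s_0\in L^4(\rho)$, then $\|S\|_\tau$ is bounded, by Jensen's inequality. In either case the right side is at least $c_0\lambda(\tau)^2-C'$.

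Assume $d_{\rm H}(\rho,q_0)=\mathcal O(h)$ and $J=\infty$. By (3.5), $\lambda(t)\to\infty$ as $t\to0$. On the other hand, Theorem 5.2 applies with every $r<2$. Together with (3.1), it gives $t^\eta\lambda(t)\to0$ for every $\eta>0$. We use this to select scales on which $\lambda$ is large and almost constant, by the classical device of Pólya peaks.

For $0<\eta\le\frac12$, let $u_\eta$ maximize $t^\eta\lambda(t)$ on $(0,T]$, and put $\lambda_\eta=\lambda(u_\eta)$. For each fixed $t\le T$ we have $\lambda_\eta\ge(t/T)^\eta\lambda(t)$, so $\lambda_\eta\to\infty$ as $\eta\to0$. Moreover,
$$
\lambda_\eta\le\lambda(t)\le(u_\eta/t)^\eta\lambda_\eta\qquad(0<t\le u_\eta).
$$
By (3.5), it follows that $\omega(t)\le Ct\,(u_\eta/t)^\eta\lambda_\eta$ in the same range.

Fix $M$, and choose $h=T/N$ with $u_\eta/2\le M^3h\le u_\eta$. The quantities in Lemma 5.3 then satisfy
$$
\lambda(\tau)\ge\lambda_\eta,\qquad B\le C(2M^3)^\eta\lambda_\eta,\qquad v^2\le\big((2M^3)^{2\eta}-1\big)\lambda_\eta^2.
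$$
Insert these bounds into (5.6) and (5.14), divide by $\lambda_\eta^2$, and let $\eta\to0$. Since $d_{\rm H}(\rho,q_0)/h$ is bounded, we obtain $c_0\le C/\sqrt M$. This is false for large $M$, and the equivalence follows.

For (5.13), note that $B\le J$. By (3.5) and (4.9), $cJ\le\lambda(0+)\le8J$, so $v\to0$ as $h\to0$ with $M$ fixed. Also $\lambda(T)\le C/T$ by (3.1). Letting $h\to0$ and then $M\to\infty$ in (5.6) and (5.14) gives
$$
cJ^2-CT^{-2}\le CJ\,\liminf_{h\to0}\frac{d_{\rm H}(\rho,q_0)}h.
$$
This proves the lower bound once $JT$ exceeds a constant. The upper bound is (4.6). ∎

## 6. Examples

### 6.1. Beta, uniform and Laplace targets

Suppose that, for some $m>0$,
$$
\int_{|\xi|>R}\big|\widehat{\sqrt\rho}(\xi)\big|^2\,d\xi\asymp R^{-m}\qquad(R\to\infty). \tag{6.1}
$$
Then $\omega(t)^2\asymp t^{m/2}$ if $m<4$, and $\omega(t)^2\asymp t^2\log(1/t)$ if $m=4$. Also $\sqrt\rho\in H^\theta$ exactly when $\theta<m/2$. Take grids of grading $p$ and $\zeta=0$. There are three cases.

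- If $pm<4$, the KL error has exact order $N^{-pm/2}$, by Theorem 5.2.
- If $pm=4$, it is $\mathcal O(N^{-2}\log N)$, by (4.5) for $p=1$ and by (4.10) for $p>1$.
- If $pm>4$, it is $\mathcal O(N^{-2})$, by Proposition 4.4.

For Beta$(a,b)$, the Fourier transform of $\sqrt\rho$ is a confluent hypergeometric function. Its expansion as $\xi\to+\infty$ [16, (13.7.2)] has the form
$$
c_1\,\xi^{-(a+1)/2}(1+o(1))+c_2\,e^{-i\xi}\,\xi^{-(b+1)/2}(1+o(1)),\qquad c_1c_2\ne0.
$$
Thus (6.1) holds with $m=\min\{a,b\}$. For the Laplace density $\frac12e^{-|x|}$, the transform is a multiple of $(\xi^2+\frac14)^{-1}$, so $m=3$. A product of such laws in $\mathbb R^n$ satisfies (6.1) with the smallest $m$ among its factors.

| Target | $m$ | KL error, $p=1$ | KL error, $p=2$ |
|---|---|---|---|
| Beta$(\frac12,\frac12)$ | $\frac12$ | $\asymp N^{-1/4}$ | $\asymp N^{-1/2}$ |
| Uniform on $[0,1]^n$ | $1$ | $\asymp N^{-1/2}$ | $\asymp N^{-1}$ |
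| Beta$(2,2)$ | $2$ | $\asymp N^{-1}$ | $\mathcal O(N^{-2}\log N)$ |
| Laplace | $3$ | $\asymp N^{-3/2}$ | $\mathcal O(N^{-2})$ |
| Beta$(4,4)$ | $4$ | $\mathcal O(N^{-2}\log N)$ | $\mathcal O(N^{-2})$ |

By Theorem 5.4, Beta$(a,b)$ is sampled at order $h^2$ on uniform grids if and only if $\min\{a,b\}>4$.

Every target in the table has a finite Fisher integral, because $\|s\|_t^2\le\|S\|_t\le C\omega(t)/t$. That hypothesis alone therefore does not give second order, and the derivative bounds used in [18] cannot simply be dropped. The exponents fitted there come from a learned score over a finite range of step sizes. For the scheme (2.3) with an accurate score, an exponent near $1.86$ for Beta$(\frac12,\frac12)$ cannot persist as $N\to\infty$ under either grading in the table.

### 6.2. The Euler–Maruyama scheme for the Ornstein–Uhlenbeck process

The Ornstein–Uhlenbeck experiments in [18] use $d\tilde X_u=-\frac12\tilde X_u\,du+dW_u$ and the update
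$$
x_k=x_{k+1}+h\big(\tfrac12x_{k+1}+\tilde s_{(k+1)h}(x_{k+1})\big)+\sqrt h\,\xi_k. \tag{6.2}
$$
This differs slightly from the DDPM update in Remark 2.2, but the difference can be treated as a score error.

**Corollary 6.1.** *Let $\rho$ have a finite second moment. Run (6.2) with the exact score from the exact terminal law, with $Nh$ fixed. Then the conclusions of Theorem 5.2 hold for the law of $x_0$, with $p=1$. If $\sqrt\rho\in H^2$, its KL error is $\mathcal O(h^2)$.*

*Proof.* Put $Y_k=e^{kh/2}x_k$ and $\tau_k=e^{kh}-1$. Since $\tilde s_u(x)=e^{u/2}s_{e^u-1}(e^{u/2}x)$, the variables $Y_k$ obey (2.3) with
$$
h_k=he^{kh},\qquad\hat s_{k+1}(y)=e^{h/2}s_{\tau_{k+1}}(y)+\frac{(1+h/2)e^{-h/2}-1}{h_k}\,y.
$$
These grids have grading $1$, the coefficient of $y$ is $\mathcal O(h)$, and
$$
t_k\le\tau_k=t_k\,(e^h-1)/h\le(1+C'h)\,t_k.
$$
Let $t=t_{k+1}$. Arguing as in (5.4) gives $\|s_{\tau_{k+1}}-s_t\|_t\le C'h\,t^{-1/2}\omega(t)$. Together with $\|s\|_t^2\le C\omega(t)/t$, $\omega\le1$ and the moment assumption, this yields
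$$
\varepsilon^2\le C'h^2\Big(1+\sum_kh_k\,\frac{\omega(t_{k+1})}{t_{k+1}}\Big).
$$
The initialization error satisfies $D_{\rm KL}(\rho_{t_N}\|\rho_{\tau_N})\le D_{\rm KL}(\varphi_{t_N}\|\varphi_{\tau_N})=\mathcal O(h^2)$. Hence $\zeta^2=\mathcal O(h^2\log(1/h))$ for every such $\rho$, and $\zeta^2=\mathcal O(h^2)$ if $\sqrt\rho\in H^2$. Apply Theorems 5.2 and 4.3. ∎

## 7. Conclusions

Below order two, the convergence of the Euler–Maruyama sampler to the unsmoothed data is decided by the Besov smoothness of $\sqrt\rho$ and the grading of the grid. The order is the product of the two. This holds for all densities and all dimensions, and the lower bounds survive score errors as large as the discretization error itself. Second order holds whenever $\sqrt\rho\in H^{2/p}$. For uniform grids and $n\le7$, it holds for no other target.

### 7.1. Outlook

*The endpoint in high dimension.* We have not proved that $\sqrt\rho\in H^2$ is necessary for second order when $n\ge8$ and the score has no fourth moment. In that case Theorem 5.2 gives only $\sqrt\rho\in H^\theta$ for all $\theta<2$. The dimension enters through (3.4), since the argument needs a constant below $6$ there. The necessity of $H^{2/p}$ for $p>1$ also remains open.

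*Dimension dependence.* The constant in (4.6) is universal, although $\|\Delta\sqrt\rho\|_{L^2}^2$ itself grows like $n^2$ for a standard Gaussian. We have not determined how the best constant in (4.5) grows with $n$.
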